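# A short proof of the limit theorem for vanilla Rao–Blackwellization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] proved that their Rao–Blackwellized Metropolis–Hastings estimators are consistent and asymptotically normal by checking the conditions of two limit theorems for dependent triangular arrays. We give a direct proof under the same hypotheses. A change of measure makes the error terms identically distributed, after which the central limit theorem comes down to a Taylor expansion and dominated convergence. We also check that the limiting variance is always finite, and show on a two-state example why the weights are taken conditionally independent.

## 1. Introduction

A Metropolis–Hastings algorithm with target density $\pi$ and proposal density $q$ accepts a move from $x$ to $y$ with probability
$$
\alpha(x,y)=\min\left\{1,\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}\right\}.
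$$
Its output can be recorded as the list of accepted values, each weighted by its holding time. Following the Rao–Blackwellization principle of Casella and Robert (1996), Douc and Robert (2011) replaced these holding times by weights with the same mean and a smaller variance. Their main result, Theorem 1, is a law of large numbers and a central limit theorem for the resulting estimators. Its proof calls on two theorems for triangular arrays [Douc and Moulines (2008)] and verifies a Lindeberg-type condition for each.

Related results have since been obtained by other routes. Vihola, Helske and Franks (2020) treat general weights on a Harris ergodic chain through the Kipnis–Varadhan and Maxwell–Woodroofe theorems, while Andral et al. (2024) assume a square-integrable solution of the Poisson equation [see also Deligiannidis and Lee (2018) for the variance under geometric weights].

The present proof uses no limit theorem for arrays, martingales or Markov chains. It rests on the fact that, from the first acceptance onwards, the algorithm has a density with respect to its stationary version. Errors can thus be bounded under stationarity, where an average of $M$ of them has the same mean as a single one.

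The remaining step, conditioning on the path and multiplying characteristic functions, is classical. Sums that are conditionally independent given a chain were studied by O'Brien (1974). Adding a conditional central limit theorem to one for the conditional means is a familiar device [Chopin (2004), Douc and Moulines (2008), Sinn and Chen (2013)].

Section 2 defines the weights, Section 3 proves the theorem and Section 4 contains the example.

## 2. The Rao–Blackwellized weights

The algorithm starts at a possibly random point $z_0$ with $\pi(z_0)>0$, so that $\alpha$ is defined, and produces an infinite sequence $Z=(z_j)_{j\ge1}$ of accepted values. Put
$$
p(x)=\int\alpha(x,y)q(y|x)\,dy,\qquad
\tilde Q(x,dy)=\frac{\alpha(x,y)q(y|x)\,dy}{p(x)},\qquad
\tilde\pi(dx)=\frac{p(x)\pi(dx)}{\pi(p)},
$$
where $\pi(p)>0$ is assumed. Then $p(z_j)>0$ almost surely, and $Z$ is a Markov chain with kernel $\tilde Q$.

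Given $Z$, draw $y_{j\ell}\sim q(\cdot|z_j)$ and $u_{j\ell}\sim\mathcal U(0,1)$ for $j,\ell\ge1$, all independently. For $k\in\{0,1,\dots,\infty\}$, the weights and the estimator of $\pi(h)$ are
$$
\hat\xi_j^k=1+\sum_{m=1}^\infty\ \prod_{\ell\le k\wedge m}\{1-\alpha(z_j,y_{j\ell})\}\prod_{k<\ell\le m}\mathbb I\{u_{j\ell}\ge\alpha(z_j,y_{j\ell})\},
\qquad
\delta_M^k=\frac{\sum_{j=1}^M\hat\xi_j^k\,h(z_j)}{\sum_{j=1}^M\hat\xi_j^k}.
$$
The weights are thus independent given $Z$. This is how we read the "independent representation" of Douc and Robert. Section 4 shows that their variance formula fails under the other natural reading.

We write $\mathbb P$ for the law of $(z_j,\hat\xi_j^k)_{j\ge1}$, and $\tilde{\mathbb P}$, with expectation $\tilde{\mathbb E}$, for its law when $z_1$ is drawn from $\tilde\pi$ instead.

**Lemma 1.** *The following properties hold.*

1. *Given $z_j=z$, the weight $\hat\xi_j^k$ has mean $1/p(z)$. Its variance $v_k(z)$ is nonincreasing in $k$ and at most $1/p^2(z)$.*
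2. *Under $\tilde{\mathbb P}$, the chain $Z$ is stationary and reversible.*
3. *$\mathbb P$ has a density $\rho(z_1)$ with respect to $\tilde{\mathbb P}$. Hence, for every random variable $Y\ge0$ and all $\eta,L>0$,*
$$
\mathbb P(Y>\eta)\le\mathbb P\{\rho(z_1)>L\}+L\,\tilde{\mathbb E}[Y]/\eta. \tag{1}
$$

*Proof.* The weight $\hat\xi_j^0$ is the first $\ell$ with $u_{j\ell}<\alpha(z_j,y_{j\ell})$, so it is geometric with parameter $p(z_j)$. For $k<k'$, integrating the $u_{j\ell}$ with $k<\ell\le k'$ out of $\hat\xi_j^k$ gives $\hat\xi_j^{k'}$. This preserves the mean and cannot increase the variance.

The second point holds because $\tilde\pi(dx)\tilde Q(x,dy)$ has the symmetric density $\min\{\pi(x)q(y|x),\pi(y)q(x|y)\}/\pi(p)$.

Finally, $z_1$ has a density and $\pi(z_1)p(z_1)>0$ almost surely, so its law is of the form $\rho\,d\tilde\pi$. The two laws agree conditionally on $z_1$, and (1) is Markov's inequality on $\{\rho(z_1)\le L\}$. ∎

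## 3. Convergence properties

For a positive function $\varphi$, let $\mathcal C_\varphi$ be the set of measurable $h$ such that $h/\varphi$ is bounded. The hypotheses concern the estimator with exact weights,
$$
\delta_M^*(h)=\frac{\sum_{j=1}^M h(z_j)/p(z_j)}{\sum_{j=1}^M 1/p(z_j)}.
$$
They require that, for some $\varphi\ge1$ and $\psi>0$,
$$
\delta_M^*(h)\xrightarrow{\ \mathbb P\ }\pi(h)\qquad\text{for all }h\in\mathcal C_\varphi, \tag{2}
$$
$$
\sqrt M\{\delta_M^*(h)-\pi(h)\}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Gamma(h))\qquad\text{for all }h\in\mathcal C_\psi. \tag{3}
$$
In particular, the functions in $\mathcal C_\varphi$ are $\pi$-integrable. Adding a constant to $h$ changes neither side of (3).

**Theorem 1** [Douc and Robert (2011)]. *Assume $\pi(p)>0$, (2) and (3), and let $0\le k\le\infty$.*

(i) *If $h\in\mathcal C_\varphi$, then $\delta_M^k\to\pi(h)$ in probability.*

(ii) *If moreover $h^2/p\in\mathcal C_\varphi$ and $h\in\mathcal C_\psi$, then*
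$$
\sqrt M\{\delta_M^k-\pi(h)\}\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,V_k[h-\pi(h)]\big),
\qquad V_k[g]=\pi(p)\,\pi(v_k\,g^2p)+\Gamma(g).
$$

*Proof.* Write $A_M(F)=M^{-1}\sum_{j=1}^M F(z_j,\hat\xi_j^k)$ and $\tilde{\mathbb E}F=\tilde{\mathbb E}F(z_1,\hat\xi_1^k)$. By (2) applied to its indicator, the set $\{p=0\}$ is $\pi$-null, so $\tilde\pi(g/p)=\pi(g)/\pi(p)$ for all $g\in L^1(\pi)$.

(i) We claim that
$$
A_M(F)\xrightarrow{\ \mathbb P\ }\tilde{\mathbb E}F\qquad\text{whenever }\tilde{\mathbb E}|F|<\infty. \tag{4}
$$
Let $F$ be bounded and let $G(z)$ be its conditional mean given $z_1=z$. The variables $F(z_j,\hat\xi_j^k)-G(z_j)$ are bounded and orthogonal, so their average tends to $0$ in $L^2$. By (2), $A_M(G)=\delta_M^*(pG)/\delta_M^*(p)\to\tilde\pi(G)$ in probability, which proves (4) in this case.

For general $F$, choose a bounded $F'$ with $\tilde{\mathbb E}|F-F'|$ arbitrarily small. By stationarity and (1), $A_M(|F-F'|)$ is then arbitrarily small in $\mathbb P$-probability, uniformly in $M$. Hence (4) holds. The choices $F(z,\xi)=\xi h(z)$ and $F(z,\xi)=\xi$ give (i).

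(ii) Put $\bar h=h-\pi(h)$, $s=v_k\bar h^2$ and $\gamma=\Gamma(h)/\pi(p)^2$, so that
$$
V_k[\bar h]=\pi(p)^2\{\tilde\pi(s)+\gamma\}.
$$
The statement presupposes that this number is finite, and Proposition 1 below confirms that it always is. Let $\varepsilon_j=\{\hat\xi_j^k-1/p(z_j)\}\bar h(z_j)$. Then
$$
\sqrt M\{\delta_M^k-\pi(h)\}=\frac{S_M+R_M}{M^{-1}\sum_{j=1}^M\hat\xi_j^k},\qquad
S_M=\frac1{\sqrt M}\sum_{j=1}^M\frac{\bar h(z_j)}{p(z_j)},\qquad
R_M=\frac1{\sqrt M}\sum_{j=1}^M\varepsilon_j .
$$
By (4), both the denominator and $A_M(1/p)$ tend to $1/\pi(p)$ in probability. Thus (3) reads
$$
S_M\xrightarrow{\ \mathcal L\ }\mathcal N(0,\gamma). \tag{5}
$$

Given $Z$, the $\varepsilon_j$ are independent and centered, with variances $s(z_j)$. Fix $t\in\mathbb R$ and set
$$
\chi_M(z)=\mathbb E\big[e^{\mathrm it\varepsilon_1/\sqrt M}\,\big|\,z_1=z\big],\qquad
r_M=M\,\big|\chi_M-e^{-t^2s/(2M)}\big|.
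$$
By Taylor's formula, $M(1-\chi_M)$ and $M(1-e^{-t^2s/(2M)})$ both converge pointwise to $t^2s/2$ and are bounded by it in modulus. Dominated convergence gives $\tilde\pi(r_M)\to0$. Since $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers in the unit disc,
$$
\Big|\mathbb E\big[e^{\mathrm itR_M}\,\big|\,Z\big]-e^{-t^2A_M(s)/2}\Big|\le A_M(r_M).
$$
The right-hand side has $\tilde{\mathbb P}$-mean $\tilde\pi(r_M)$, so it tends to $0$ in $\mathbb P$-probability by (1). Applying (4) to $s$, we see that the bounded variable $\mathbb E[e^{\mathrm itR_M}|Z]$ converges in probability to the constant $e^{-t^2\tilde\pi(s)/2}$. As $S_M$ is a function of $Z$,
$$
\mathbb E\,e^{\mathrm it(S_M+R_M)}=e^{-t^2\tilde\pi(s)/2}\,\mathbb E\,e^{\mathrm itS_M}+o(1)\longrightarrow e^{-t^2\{\tilde\pi(s)+\gamma\}/2}.
$$
Lévy's continuity theorem and Slutsky's lemma give (ii). ∎

The variance reduction $V_\infty\le V_{k+1}\le V_k\le V_0$ now follows from Lemma 1. The proof also gives more than was stated, since it uses (2) only for bounded functions. Part (i) holds for every $h\in L^1(\pi)$, and part (ii) for every such $h$ that satisfies the convergence in (3) and has $V_k[\bar h]<\infty$.

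We now return to the finiteness of the variance. Since $s\le(\bar h/p)^2$, it is immediate from $\pi(h^2/p)<\infty$ when $\pi(h)=0$ or $\pi(1/p)<\infty$. The original proof treats $\pi(h)=0$ and reduces to that case without comment, although centering need not preserve the condition $h^2/p\in\mathcal C_\varphi$. The next proposition has no counterpart there, and serves only to rule out an infinite variance in the remaining case.

Its key fact, that the sum of two consecutive terms is square integrable, was proved by Brown, Rosenthal and Zhou (2026, Theorem 2.6) for stationary, irreducible, aperiodic reversible chains obeying a central limit theorem. Time-averaged characteristic functions and symmetrization both appear in their proof. In place of their Poisson equation we use a weak limit, in the spirit of Eagleson (1976) and Zweimüller (2007).

**Proposition 1.** *Under the hypotheses of Theorem 1(ii), the function $f=\bar h/p$ belongs to $L^2(\tilde\pi)$. Hence $V_k[\bar h]<\infty$ for all $k$.*

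*Proof.* We use (4) and (5), which were obtained without any finiteness assumption on $V_k$. Let $\|\cdot\|$ be the norm of $L^2(\tilde{\mathbb P})$ and let $Y=f(z_1)+f(z_2)$. Changing signs, assume $\pi(h)\ge0$. Then $f^+\le|h|/p\in L^2(\tilde\pi)$ and $f^-(z_1)\le|Y|+f^+(z_2)$, so it suffices to show that $\|Y\|<\infty$.

Put $e_n=e^{\mathrm if/\sqrt n}$, $T_ng=e_n\,\tilde Qg$ and $w_n=n^{-1}\sum_{m=0}^{n-1}T_n^m1$. Then $|w_n|\le1$ and, by telescoping, $|w_n-T_nw_n|\le2/n$. Expanding the square gives
$$
\|w_n(z_1)-e_n(z_1)w_n(z_2)\|^2=2\operatorname{Re}\tilde\pi\{\overline{w_n}\,(w_n-T_nw_n)\}\le4/n. \tag{6}
$$
By the Markov property, (5) and bounded convergence, with $S_0=0$,
$$
\tilde\pi(\rho w_n)=\frac1n\sum_{m=0}^{n-1}\mathbb E\,e^{\mathrm i\sqrt{m/n}\,S_m}\longrightarrow b:=\int_0^1e^{-\gamma r/2}\,dr>0.
$$

Pass to a subsequence along which $w_n\to w$ weakly in $L^2(\tilde\pi)$. Since $|w_n|\le1$, we have $\tilde\pi(gw_n)\to\tilde\pi(gw)$ for all $g\in L^1(\tilde\pi)$. As $e_n\to1$, (6) gives $w(z_1)=w(z_2)$ almost surely under $\tilde{\mathbb P}$. Thus $w$ is constant along the path under $\tilde{\mathbb P}$, and hence under $\mathbb P$. By (4), its value under $\mathbb P$ is deterministic, so it equals $\mathbb E\,w(z_1)=\tilde\pi(\rho w)=b$. Applying (4) to $|w-b|$ shows that $w=b$ $\tilde\pi$-almost everywhere.

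By reversibility, (6) also holds with $z_1$ and $z_2$ exchanged. Adding the two differences gives $\|W_n\|\le4$, where
$$
W_n=\sqrt n\{1-e_n(z_1)\}\,w_n(z_2)+\sqrt n\{1-e_n(z_2)\}\,w_n(z_1).
$$
Now $\sqrt n(1-e_n)\to-\mathrm if$ in $L^1(\tilde\pi)$ by dominated convergence, so $\tilde{\mathbb E}[BW_n]\to-\mathrm ib\,\tilde{\mathbb E}[BY]$ for every bounded variable $B$. Taking $B=Y\,\mathbb I\{|Y|\le K\}$ yields $b\|B\|^2\le4\|B\|$. Letting $K\to\infty$, we obtain $\|Y\|\le4/b$. ∎

## 4. An illustration

One could instead recycle the simulations, taking for $z_{j+1}$ the first $y_{j\ell}$ with $u_{j\ell}<\alpha(z_j,y_{j\ell})$. For $k=0$, this leaves the joint law unchanged, because the holding time and the next accepted value are independent given $z_j$. For every $k$, the proof of (i) applies word for word, since $F(z_j,\hat\xi_j^k)-G(z_j)$ is still centered given $z_j$ and the earlier pairs. The variance in (ii), however, can change.

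Take the state space $\{0,1\}$ with $\pi(0)=2/3$, $q(1|0)=3/4$ and $q(1|1)=1/2$. Then $\alpha(0,1)=1/3$, and all other proposals are accepted. Hence $p(0)=1/2$, $p(1)=1$ and $\pi(p)=2/3$. The $z_j$ are independent and uniform, so (2) and (3) hold with $\varphi=\psi=1$.

Let $k=1$, $h(0)=1$ and $h(1)=-2$. Then $\pi(h)=0$, $f(0)=2$, $f(1)=-2$ and $\Gamma(h)=16/9$. The weight at state $1$ equals $1$. At state $0$ it is
$$
1+\tfrac23\,\mathbb I\{y_{j1}=1\}\,N_j,
$$
where $N_j$, the number of trials after the first that are needed to obtain an acceptance, is geometric with parameter $1/2$. This weight has mean $2$ and variance $1$, so $V_1[h]=2/9+16/9=2$.

With recycling, given $z_1=0$ and $y_{11}=1$, the state $z_2$ is independent of $N_1$ and equals $1$ with probability $\frac13+\frac23\cdot\frac12=\frac23$. The conditional mean of $f(z_2)$ is then $-2/3$. The sequence $X_j=\hat\xi_j^1h(z_j)$ is stationary, centered and $1$-dependent, with
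$$
\mathbb E X_1^2=\tfrac92,\qquad
\mathbb E[X_1X_2]=\mathbb E\big[(\hat\xi_1^1-1)h(z_1)f(z_2)\big]=\tfrac12\cdot\tfrac34\cdot\tfrac23\cdot2\cdot\big(-\tfrac23\big)=-\tfrac13 .
$$
Such a sequence, having finite third moments, obeys the central limit theorem with variance $\mathbb EX_1^2+2\mathbb E[X_1X_2]$ [Hoeffding and Robbins (1948)]. The recycled estimator therefore has asymptotic variance
$$
\tfrac49\big(\tfrac92-\tfrac23\big)=\tfrac{46}{27}\ne V_1[h].
$$
Conditional independence of the weights thus cannot be dropped from Theorem 1(ii).
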